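# Exact Rate Limits of Common-Gain Dynamic Consensus on Directed Graphs: A Periodic Coupling Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which consensus rates identical linear discrete-time agents can reach on a known directed graph with a common, memoryless, possibly time-varying linear gain. Babazadeh and Bajcinca gave sufficient semidefinite conditions for a prescribed rate with constant gains. Here the feedback gain stays constant, the coupling gain becomes a periodic real $m\times m$ matrix, and the resulting condition is necessary and sufficient. Let the $N$ agents be controllable, with state matrix $A\in\mathbb R^{n\times n}$ and $m$ independent inputs, and let the graph contain a spanning tree. For $m\ge2$, exact consensus is reached within $3n^2(N-1)$ steps. For $m=1$, the rate $\mu$ is achievable if and only if $\mu^n\kappa|\det A|<1$, where $\kappa$ is given by a concave program in the nonreal Laplacian eigenvalues. Varying the whole feedback matrix gives no further rates. For noise-free input–state data, a sufficient condition is obtained without persistency of excitation. It is also necessary for periodic laws when the Laplacian has a nonreal eigenvalue.

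## I. Introduction

Dynamic consensus asks a group of agents to converge to a common trajectory while each sees only its state relative to its neighbors. In discrete time this is a simultaneous stabilization problem, since one real gain must serve all nonzero eigenvalues $\lambda_i$ of the graph Laplacian. Unstable agents, a widely spread spectrum, and the complex eigenvalues of directed graphs can make it infeasible.

Most results on constant gains involve $\delta=\min_c\max_i|1-c\lambda_i|$. For controllable single-input agents with no eigenvalue inside the unit circle, You and Xie [2] showed that consensus is possible exactly when $\delta|\det A|<1$. Riccati-based sufficient conditions appear in [3], [4], and dynamic protocols in [5], [6]. Babazadeh and Bajcinca [1] use the Q-function of a linear quadratic regulator (LQR) to obtain a semidefinite program whose feasibility guarantees a prescribed rate. A later policy-gradient design [7] assumes a real spectrum of limited spread.

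Time-varying gains have been studied mainly for real spectra, where the reciprocals of the eigenvalues give finite-time consensus; see [8], and [9] for high-order agents. This device fails for a nonreal eigenvalue, because $1-c\lambda$ never vanishes for real $c$. For a single real plant, periodic memoryless output feedback was studied in [10], [11].

On the data-driven side, the design in [1] requires a persistently exciting (PE) input [12]. The informativity approach [13] asks instead when one controller works for every model consistent with the data. Li and Camlibel [14] developed it for synchronization of homogeneous networks.

This paper keeps the measurements and the constant feedback gain of [1], and lets the coupling gain be a periodic $m\times m$ matrix, which is a scalar for single-input agents. For controllable agents and a known graph with a spanning tree, the contributions are as follows.

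(i) With at least two independent inputs, the feasibility condition of [1, Theorem 4] disappears. Almost every feedback gain admits a coupling sequence that gives finite-time consensus (Theorem 2).

(ii) With one input, the rate $\mu$ is achievable if and only if $\mu^n\kappa|\det A|<1$, where $\kappa\le\delta$ is defined in (7). Necessity holds for every sequence of common memoryless gains, and nothing is assumed about the eigenvalues of $A$ (Theorem 3).

(iii) The improvement over every constant gain can be arbitrarily large (Theorem 4 and Example 3).

(iv) For noise-free data, the PE assumption of [1, Theorem 6] is replaced by a weaker rank condition. The resulting test is exact for periodic laws when the Laplacian has a nonreal eigenvalue (Theorem 5).

**Notation:** The spectral radius, spectral norm, conjugate transpose and pseudoinverse of $X$ are $\rho(X)$, $\|X\|$, $X^*$ and $X^\dagger$. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. We put $\mathbb F_\lambda=\mathbb R$ for real $\lambda$ and $\mathbb F_\lambda=\mathbb C$ otherwise. A *word* is a finite sequence of gains, and $wv$ denotes $w$ followed by $v$.

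## II. Problem Formulation

Consider $N\ge2$ agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\tag{1}$$

on a directed graph with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$.

**Assumption 1.** The graph contains a spanning tree, $(A,B)$ is controllable, and $\operatorname{rank}B=m$.

The rank condition only removes redundant inputs. The spanning tree makes $\lambda_1=0$ a simple eigenvalue of $\mathcal L$, and $\lambda_2,\dots,\lambda_N$ have positive real parts. Let $\Lambda$ be the set of distinct nonzero eigenvalues with $\operatorname{Im}\lambda\ge0$, and let $\Lambda_+$ contain those with $\operatorname{Im}\lambda>0$. The Laplacian need not be diagonalizable.

The proposed control law is

$$u_i(k)=-C(k)K\sum_j a_{ij}\big(x_i(k)-x_j(k)\big),\tag{2}$$

where $K\in\mathbb R^{m\times n}$ is constant and $C(k)\in\mathbb R^{m\times m}$ is periodic. The law in [1] has $C(k)=cI_m$. Lower bounds will be proved for the larger class

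$$u_i(k)=-F(k)\sum_j a_{ij}\big(x_i(k)-x_j(k)\big),\tag{3}$$

where $F(k)\in\mathbb R^{m\times n}$ is any sequence, possibly aperiodic or unbounded.

Let $\bar x$ be the average of the $x_i$, and put $\operatorname{dis}(x)=(\sum_i\|x_i-\bar x\|^2)^{1/2}$. The worst-case disagreement and the convergence factor of a law are

$$\psi(k)=\sup_{\operatorname{dis}(x(0))\le1}\operatorname{dis}(x(k)),\qquad r=\limsup_{k\to\infty}\psi(k)^{1/k}.$$

A law *achieves the rate* $\mu\ge1$ if $r<\mu^{-1}$. For constant gains this is the requirement $\rho(A-c\lambda_iBK)<\mu^{-1}$, $i\ge2$, used in [1]. Finite-time consensus means that $\psi(k)=0$ for some $k$, and it achieves every rate. The objective is to find the infimum $r^\star(A,B)$ of $r$ over all laws (3), and to approach it with laws (2).

## III. Preliminaries

This section recalls the condition of [1], reduces the network to its modes, and introduces the graph index $\kappa$.

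Fix $Q\succ0$ and $\gamma>0$. Let $P\succeq Q$ be the optimal LQR cost matrix for $(\mu A,\mu B)$ with weights $Q$ and $\gamma I_m$. The optimal Q-function has blocks $H_{12}=\mu^2A^\top PB$ and $H_{22}=\gamma I_m+\mu^2B^\top PB$, and

$$P=Q+\mu^2A^\top PA-\Xi,\qquad \Xi=H_{12}H_{22}^{-1}H_{12}^\top.\tag{4}$$

After taking Schur complements, the design of [1] reads as follows.

**Theorem 1** ([1, Theorem 4]). Under Assumption 1, suppose that some $\beta$ and $c>0$ satisfy

$$Q\succeq\beta^2\Xi,\qquad |1-c\lambda|\le\beta\quad\text{for all }\lambda\in\Lambda.\tag{5}$$

Then $C(k)=cI_m$ and $K=H_{22}^{-1}H_{12}^\top$ achieve the rate $\mu$.

For a law (3), define the modal transition matrices

$$\Phi_\lambda(k)=\big(A-\lambda BF(k-1)\big)\cdots\big(A-\lambda BF(0)\big).$$

The corresponding product for a word $w$ is written $\Phi_\lambda(w)$. The next lemma is the standard modal reduction, and it holds for any pair $(A,B)$.

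**Lemma 1.** Let the graph contain a spanning tree.

(i) $\psi(k)\ge\|\Phi_\lambda(k)\|$ for all $\lambda\in\Lambda$.

(ii) If $F$ has period $T$, then $r=\max_{\lambda\in\Lambda}\rho(\Phi_\lambda(T))^{1/T}$.

(iii) Suppose that each $\lambda\in\Lambda$ has a word $w_\lambda$ with $\Phi_\lambda(w_\lambda)=0$. Then a concatenation of $N-1$ such words gives exact consensus.

**Proof:** Take a unitary matrix $[\mathbf 1/\sqrt N,\ V]$ that puts $\mathcal L$ in upper triangular form. Then $V^*\mathcal L=\mathcal L_0V^*$, where $\mathcal L_0$ is upper triangular with diagonal $\lambda_2,\dots,\lambda_N$. The vector $z=(V^*\otimes I_n)x$ has norm $\operatorname{dis}(x)$ and satisfies

$$z(k+1)=\big(I\otimes A-\mathcal L_0\otimes BF(k)\big)z(k).$$

A real linear map has the same norm on real and on complex vectors, so $\psi(k)$ is the norm of the transition matrix of this system. That matrix is block triangular with diagonal blocks $\Phi_{\lambda_i}(k)$, and conjugate eigenvalues give conjugate blocks. This proves (i) and (ii).

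For (iii), apply the words for $\lambda_N,\dots,\lambda_2$ in that order, using the same word for conjugate eigenvalues. Once the blocks $z_N,\dots,z_{i+1}$ vanish, they remain zero, and $z_i$ evolves by its diagonal block alone. ∎

Define

$$\delta=\min_{c\in\mathbb R}\max_{\lambda\in\Lambda}|1-c\lambda|,\qquad \sigma=\max_{\lambda\in\Lambda}\frac{\operatorname{Im}\lambda}{|\lambda|}.\tag{6}$$

Since $\operatorname{Re}\lambda>0$ on $\Lambda$, we have $\delta<1$. Put $\kappa=0$ if $\Lambda_+$ is empty. Otherwise put

$$\log\kappa=\max_{\pi}\ \min_{c\in\mathbb R}\ \sum_{\lambda\in\Lambda_+}\pi_\lambda\log|1-c\lambda|,\tag{7}$$

where $\pi$ ranges over the probability vectors on $\Lambda_+$. The inner minimum is concave in $\pi$. The following lemma identifies $\kappa$ as the best asymptotic factor of a Richardson iteration with real steps, a classical type of problem [15].

**Lemma 2.** Let $\Lambda_+$ be nonempty.

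(i) $0<\sigma\le\kappa\le\delta$, and $\kappa=\sigma$ if $\Lambda_+$ has one element.

(ii) All real $g_0,\dots,g_{k-1}$ satisfy $\max_{\lambda\in\Lambda}\prod_t|1-g_t\lambda|\ge\kappa^k$.

(iii) There are a finite set of real numbers and a constant $M_1$ such that, for each $k\ge|\Lambda|$, some $g_0,\dots,g_{k-1}$ from this set satisfy $\max_{\lambda\in\Lambda}\prod_t|1-g_t\lambda|\le M_1\kappa^k$.

**Proof:** Since $\min_c|1-c\lambda|=\operatorname{Im}\lambda/|\lambda|$, concentrating $\pi$ on one eigenvalue gives $\kappa\ge\sigma$ and the equality case. Using the minimizer of (6) in (7) gives $\kappa\le\delta$.

For (ii), an optimal $\pi$ satisfies $\sum_\lambda\pi_\lambda\sum_t\log|1-g_t\lambda|\ge k\log\kappa$.

For (iii), let $\mathcal I$ be the smallest interval containing the points $\operatorname{Re}\lambda/|\lambda|^2$, $\lambda\in\Lambda_+$. Projecting $c$ onto $\mathcal I$ increases none of the terms in (7). The curve $f(c)=(\log|1-c\lambda|)_{\lambda\in\Lambda_+}$ is continuous, so the convex hull $\mathcal K$ of $f(\mathcal I)$ is compact. The minimax theorem gives

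$$\log\kappa=\max_\pi\min_{v\in\mathcal K}\pi^\top v=\min_{v\in\mathcal K}\max_\lambda v_\lambda .$$

Write a minimizer as a finite convex combination $\sum_j\theta_jf(c_j)$. Use the step $1/\lambda$ once for each real $\lambda\in\Lambda$, which makes its product zero. Divide the remaining $k'$ steps among the $c_j$, using $c_j$ a number of times within one of $\theta_jk'$. For $\lambda\in\Lambda_+$, the logarithm of the product is then at most $k\log\kappa$ plus a constant. ∎

## IV. Model-Based Dynamic Consensus Analysis and Design

This section treats multi-input agents first and single-input agents second. It then compares both results with constant gains.

With two or more inputs, a real coupling matrix can map a suitable complex vector to any other, which removes the obstruction caused by complex eigenvalues. The proof annihilates one direction at a time, as Artstein and Weiss [11] do for a real single-input single-output plant.

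**Theorem 2.** Let Assumption 1 hold with $m\ge2$. For every $K$ outside a proper algebraic subset of $\mathbb R^{m\times n}$, there is a periodic coupling gain for which (2) gives exact consensus within $3n^2(N-1)$ steps. In particular, $r^\star(A,B)=0$.

**Proof:** We first specify $K$. We then steer an arbitrary modal state to zero in two stages, and finally repeat this for all directions. If $A=0$, the gain $C=0$ suffices, so assume $A\ne0$.

*Step 1: Choice of $K$.* Let $\mathcal Z=\{x\in\mathbb R^n:Ax\in\operatorname{im}B\}$. We require

$$(A,K)\text{ observable},\qquad \operatorname{rank}KB\ge2,\qquad \dim K\mathcal Z\ge2,\qquad KAB\ne0.\tag{8}$$

Each condition fails on an algebraic set, so it suffices to satisfy each one separately.

- The pair $(A^\top,B^\top)$ is observable and $A$ is similar to $A^\top$, which gives the first.
- The second holds for $K=B^\top$.
- The third can be met because $\dim\mathcal Z\ge m$.
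- The fourth can be met because $AB\neq0$. Otherwise controllability would give $\operatorname{im}B=\mathbb R^n$, and hence $A=0$.

Fix $\lambda\in\Lambda$, write $\mathbb F=\mathbb F_\lambda$, and consider

$$\xi_{t+1}=A\xi_t-\lambda BC_ty_t,\qquad y_t=K\xi_t,\qquad \xi_t\in\mathbb F^n.$$

For $\mathbb F=\mathbb R$, call $y$ *regular* if $y\ne0$. For $\mathbb F=\mathbb C$, call it regular if $\operatorname{Re}y$ and $\operatorname{Im}y$ are linearly independent. If $y$ is regular, then $-\lambda Cy$ takes every value in $\mathbb F^m$ as $C$ ranges over the real matrices. Regularity is preserved by nonzero scalars of $\mathbb F$, and the nonregular vectors form the zero set of a real polynomial.

*Step 2: Reaching a regular output.* Start from any nonzero state. By observability, at most $n-1$ steps with $C=0$ lead to a state $\xi_0$ with $y_0\ne0$.

Suppose that $y_0$ is not regular. Then $\lambda$ is nonreal, and after scaling the trajectory we may take $y_0$ real. Hence $w_0=C_0y_0$ is an arbitrary real vector, and

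$$y_1/\lambda=KA\xi_0/\lambda-KBw_0 .$$

Since $\operatorname{rank}KB\ge2$, a vector $\zeta-KBw$ is regular for some real $w$ whenever $\operatorname{Im}\zeta\ne0$. So $y_1$ can be made regular unless $KA\xi_0/\lambda$ is real.

In that remaining case, $y_1/\lambda$ is real, and it is nonzero for almost every $w_0$. Then $C_1y_1=\lambda w_1$ with $w_1$ an arbitrary real vector, and

$$y_2/\lambda^2=\big(KA^2\xi_0/\lambda^2-KABw_0/\lambda\big)-KBw_1 .$$

Because $KAB\ne0$ and $\lambda$ is nonreal, the bracket has nonzero imaginary part for almost every $w_0$. Thus $y_2$ can be made regular.

*Step 3: Reaching zero.* Relabel time so that $y_0$ is regular, and put $\nu=n-1$. Controllability and $m\ge2$ imply that $[B,\dots,A^{\nu-1}B]$ has rank $n$. Let $\mathcal E$ be the nonempty affine space of $\mathbb F^m$-valued input sequences that steer $\xi_{t+1}=A\xi_t+Bv_t$ from $\xi_0$ to $\xi_{2\nu}=0$.

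For $1\le t\le\nu$, the state $\xi_t$ takes on $\mathcal E$ every value in $A^t\xi_0+B\mathbb F^m$, because at least $\nu$ steps remain. For $\nu\le t<2\nu$, it takes every value in the $\mathbb F$-span of $\mathcal Z$. Indeed, such a value can be reached in $t$ steps and sent to zero in one.

By (8), for each $1\le t<2\nu$ the possible values of $y_t$ therefore contain a translate of the $\mathbb F$-span of a real plane. Such a set contains a regular vector. So each $y_t$ is regular off the zero set of a nonzero real polynomial on $\mathcal E$, and some element of $\mathcal E$ makes all of $y_0,\dots,y_{2\nu-1}$ regular. For that element, choose real $C_t$ with $-\lambda C_ty_t=v_t$.

*Step 4: Annihilating the mode.* Steps 2 and 3 send any given vector to zero in fewer than $3n$ steps. Applying them to a nonzero vector in the range of the current transition matrix lowers its rank. After at most $n$ rounds we have a word of length at most $3n^2$ with $\Phi_\lambda=0$. Apply Lemma 1(iii) and repeat the resulting sequence periodically. ∎

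The Q-function gain of Theorem 1 can be kept whenever it satisfies (8). Otherwise an arbitrarily small perturbation of it can be used.

Now let $m=1$, and write $c_t$ for the scalar coupling gain. Choose

$$K_0=[0,\dots,0,1]\,[B,AB,\dots,A^{n-1}B]^{-1},\tag{9}$$

which depends on neither the graph nor the rate. Let $\det(zI-A)=\sum_{s=0}^np_sz^s$. Since $K_0A^jB=0$ for $j<n-1$ and $K_0A^{n-1}B=1$, the output $y_t=K_0\xi_t$ of mode $\lambda$ satisfies

$$y_{t+n}+\sum_{s=1}^{n-1}p_sy_{t+s}+(p_0+c_t\lambda)y_t=0 .\tag{10}$$

We use $(y_t,\dots,y_{t+n-1})=(K_0\xi_t,\dots,K_0A^{n-1}\xi_t)$ as state coordinates. Then $\Phi_\lambda(w)$ is a product of companion matrices, and

$$|\det\Phi_\lambda(w)|=\prod_t|p_0+c_t\lambda|.\tag{11}$$

Lemma 2 shows how small these determinants can be made, but a small determinant does not imply a small spectral radius. The next lemma supplies one correction of bounded length and size that equalizes the eigenvalue moduli within every mode. Exchanging expanding and contracting directions is an idea from the theory of Lyapunov exponents [16]. Step 3 adapts standard controllability arguments [17], [18].

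Put $S=\{s\in\{1,\dots,n\}:p_s\ne0\}$, so that $n\in S$.

**Lemma 3.** Consider a recurrence (10) with real coefficients and $\gcd S=1$. Let $\Lambda'$ be a finite set of nonzero numbers with nonnegative imaginary parts. Assume one of the following:

(a) $p_0\ne0$;

(b) $p_0=0$ and $\Lambda'=\{\lambda\}$, where either $\lambda$ is real or $\lambda^{n-s}$ is nonreal for some $s\in S$.

Then there are constants $\ell$ and $\bar c$ with the following property. For any matrices $W_\lambda\in\mathbb F_\lambda^{n\times n}$, some real word $w$ of length at most $\ell$, with entries in $[-\bar c,\bar c]$, makes $(\Phi_\lambda(w)W_\lambda)^n$ a multiple of $I$ for every $\lambda\in\Lambda'$.

**Proof:** We show that, up to scalar factors, words first approximate and then exactly realize every tuple of rotations. A suitable rotation then proves the claim. The case $n=1$ is trivial, so let $n\ge2$. Matrix indices run from $0$ to $n-1$.

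Let $\mathcal R=\prod_{\lambda\in\Lambda'}\mathbb F_\lambda$, a commutative real algebra, and let $\boldsymbol\lambda\in\mathcal R$ have components $\lambda$. Interpolation on $\Lambda'$ and its conjugate shows that the powers of $\boldsymbol\lambda$ span $\mathcal R$ over $\mathbb R$. Regard $\Phi(w)=(\Phi_\lambda(w))_\lambda$ as a matrix over $\mathcal R$.

Call a gain $c$ *admissible* if $p_0+c\boldsymbol\lambda$ is invertible. This excludes finitely many values. In the real Lie group $G=GL_n(\mathcal R)$, define

$$\Sigma=\{\alpha\Phi(w):\ \alpha\in\mathcal R\text{ invertible},\ w\text{ a possibly empty admissible word}\}.$$

The closure $\Gamma$ of $\Sigma$ in $G$ is closed under multiplication. Hence $\mathcal H=\Gamma\cap\Gamma^{-1}$ is a closed subgroup. Let $\mathcal D$ be the group of invertible real diagonal matrices.

*Step 1: Triangular elements of $\mathcal H$.* We first prove the following claim.

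> If $X$ is triangular with unit diagonal and $X\mathcal D\subseteq\Gamma$, then $X\in\mathcal H$ and $\mathcal D\subseteq\mathcal H$.

Put $J_q=\operatorname{diag}\big((-1)^{\lfloor i/q\rfloor}\big)_i$, $X_1=X$ and $X_{q+1}=(X_qJ_q)^2$. Suppose that $X_q-I$ is supported on $|i-j|\ge q$. Conjugation by $J_q$ negates the entries with $|i-j|=q$, so $X_{q+1}-I$ is supported on $|i-j|\ge q+1$. Therefore $X_n=I$. Expanding the recursion gives

$$I=(X\Delta_1)(X\Delta_2)\cdots(X\Delta_k),\qquad \Delta_j\in\mathcal D .$$

Right multiplication by $\Delta\in\mathcal D$ shows that $\mathcal D\subseteq\Gamma$, so $\mathcal D\subseteq\mathcal H$. Also $X^{-1}=\Delta_1(X\Delta_2)\cdots(X\Delta_k)\in\Gamma$. This proves the claim.

Writing (10) for $t=0,\dots,n-1$ gives

$$\Phi(c_0,\dots,c_{n-1})=-L^{-1}\big(U+\boldsymbol\lambda\operatorname{diag}(c_0,\dots,c_{n-1})\big).\tag{12}$$

Here $L$ is lower triangular with $L_{ij}=p_{n+j-i}$ for $j\le i$, and $U$ is upper triangular with $U_{ij}=p_{j-i}$ for $j\ge i$.

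Take $\operatorname{diag}(c_t)=\tau\Delta$ with $\Delta\in\mathcal D$, divide (12) by $-\tau\boldsymbol\lambda$, and let $\tau\to\infty$. This gives $L^{-1}\mathcal D\subseteq\Gamma$. By the claim, $L\in\mathcal H$ and $\mathcal D\subseteq\mathcal H$.

Next take all $c_t$ equal to an admissible $c$. Multiplying (12) by $L$ and by a scalar shows that

$$X^{(c)}=I+(p_0+c\boldsymbol\lambda)^{-1}(U-p_0I)$$

lies in $\Gamma$. Then $X^{(c)}\mathcal D\subseteq\Gamma$, and the claim gives $X^{(c)}\in\mathcal H$.

*Step 2: $\mathcal H$ contains the identity component $G^0$ of $G$.* By the closed subgroup theorem, $\mathcal H$ has a Lie algebra $\mathfrak h\subseteq\mathcal R^{n\times n}$. It contains $\mathcal RI$ and every $E_{jj}$. For $i\ne j$, define the real subspace $\mathfrak h_{ij}=\{f\in\mathcal R:fE_{ij}\in\mathfrak h\}$.

Let $X\in\mathcal H$ be triangular with unit diagonal, and let $X_{ij}\neq0$ with $i\ne j$. The matrix $Z=XE_{jj}X^{-1}\in\mathfrak h$ has $Z_{ij}=X_{ij}$ and $Z_{ji}=0$. Since

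$$[E_{ii},[Z,E_{jj}]]=Z_{ij}E_{ij}+Z_{ji}E_{ji},$$

we get $X_{ij}\in\mathfrak h_{ij}$.

Form the digraph on $\{0,\dots,n-1\}$ with edges $i\to j=(i+s)\bmod n$ for $s\in S\setminus\{n\}$. It is strongly connected because $\gcd S=1$. Applying the preceding observation to $L$ and $X^{(c)}$ gives

$$1\in\mathfrak h_{ij}\ \text{ on edges with }j<i,\qquad (p_0+c\boldsymbol\lambda)^{-1}\in\mathfrak h_{ij}\ \text{ on edges with }j>i,$$

for every admissible $c$. Call edges of the second kind ascending.

Consider a walk from $i$ to $k\ne i$, and choose one element of the associated subspace at each step. The product of these elements lies in $\mathfrak h_{ik}$, by induction on the length of the walk:

- If the penultimate vertex is $j\ne i$, use $[fE_{ij},gE_{jk}]=fgE_{ik}$.
- If the walk ends with $j\to i\to k$, use that $[[fE_{ij},gE_{ji}],hE_{ik}]$ equals $fghE_{ik}$ or $2fghE_{ik}$.

In particular, each $\mathfrak h_{ik}$ contains an invertible product $f$ along a path. Before that path we may insert the closed walk made of $n$ steps of a fixed size $s\in S\setminus\{n\}$. This closed walk has exactly $n-s\ge1$ ascending edges.

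In case (a), differentiating $(p_0+c\boldsymbol\lambda)^{-1}$ repeatedly at $c=0$ shows that the subspace of an ascending edge contains all powers of $\boldsymbol\lambda$. It therefore equals $\mathcal R$, and inserting the closed walk gives $\mathfrak h_{ik}=\mathcal R$.

In case (b) with $\lambda$ real, $f$ already spans $\mathcal R=\mathbb R$. In case (b) with $\lambda^{n-s}$ nonreal, $\mathfrak h_{ik}$ contains $f$ and $\lambda^{s-n}f$, which span $\mathcal R=\mathbb C$.

Thus $\mathfrak h$ contains all off-diagonal matrices, their brackets, and $\mathcal RI$. Hence $\mathfrak h=\mathcal R^{n\times n}$ and $G^0\subseteq\mathcal H\subseteq\Gamma$.

*Step 3: Exact realization by bounded words.* For an admissible word $w$, let $\mathcal T(w)$ be the real span of $\mathcal RI$ and the matrices $\Phi(w)^{-1}\partial\Phi(w)/\partial c_t$. Since $\Phi(wv)=\Phi(v)\Phi(w)$,

$$\mathcal T(wv)=\mathcal T(w)+\Phi(w)^{-1}\mathcal T(v)\Phi(w).$$

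Choose a nonempty $w$ for which $\mathcal T=\mathcal T(w)$ has maximal dimension. For every admissible $v$, including the empty word, maximality gives $\mathcal T(wvw)=\mathcal T$. It follows that $\Phi(wv)^{-1}\mathcal T\Phi(wv)=\mathcal T$.

The closed group of matrices that preserve $\mathcal T$ under conjugation therefore contains $\Phi(w)$ and $\Phi(v)\Phi(w)$. So it contains every $\Phi(v)$, hence $\Gamma$, and hence $G^0$. Consequently $\mathcal T$ is an ideal of the real Lie algebra $\mathcal R^{n\times n}$.

The derivative with respect to the first gain gives an element of $\mathcal T$ whose components all have rank one, and so are not multiples of $I$. Bracketing it with matrices supported on one component shows that $\mathcal T$ meets each summand $\mathfrak{sl}_n(\mathbb F_\lambda)$ nontrivially. These summands are simple real Lie algebras, so $\mathcal T$ contains all of them. Thus $\mathcal T=\mathcal R^{n\times n}$.

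The map $(\alpha,w')\mapsto\alpha\Phi(w')$ is therefore a submersion at $(1,ww)$. Its value $\Phi(w)^2$ lies in $G^0$, because its real components have positive determinant. Hence there is a nonempty open set $\mathcal O\subseteq G^0$ whose elements have the form $\alpha\Phi(w')$, with $w'$ in a bounded neighborhood of $ww$.

For $Y\in G^0$, the open set $Y\mathcal O^{-1}$ lies in $\Gamma$, so it meets $\Sigma$. The open sets $X\mathcal O$, $X\in\Sigma$, therefore cover $G^0$. Let $\mathcal Y\subset G^0$ be the compact product of the groups $SO(n)$ for real $\lambda$ and $SU(n)$ for nonreal $\lambda$. Finitely many sets $X\mathcal O$ cover $\mathcal Y$. So each $Y\in\mathcal Y$ equals $\alpha\Phi(w'')$ for a word $w''$ whose length and entries are bounded independently of $Y$.

*Step 4: Equalizing the eigenvalues.* Take a singular value decomposition $W_\lambda=V_1\Theta V_2^*$ over $\mathbb F_\lambda$. Let $\Pi$ be the permutation matrix of an $n$-cycle, with one nonzero entry replaced by a number of modulus one in $\mathbb F_\lambda$. Choose this number so that $Y_\lambda=V_2\Pi V_1^*$ has determinant one.

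Then $Y_\lambda W_\lambda=V_2\Pi\Theta V_2^*$, and the $n$th power of the weighted cycle $\Pi\Theta$ is a multiple of $I$. Step 3 realizes $(Y_\lambda)_\lambda\in\mathcal Y$ up to scalar factors, which preserve this property. ∎

The single-input problem can now be solved.

**Theorem 3.** Let Assumption 1 hold with $m=1$. Then

$$r^\star(A,B)=\big(\kappa|\det A|\big)^{1/n}.\tag{13}$$

Some law (3) achieves the rate $\mu$ if and only if

$$\mu^n\kappa|\det A|<1,\tag{14}$$

and in that case a law (2) achieves it. More precisely:

(i) Every law (3) satisfies $\psi(k)\ge(\kappa|\det A|)^{k/n}$ for all $k\ge1$.

(ii) If $\kappa\det A\ne0$, take $K=K_0$. There are a constant $M$ and uniformly bounded scalar coupling gains, of arbitrarily large periods $T$, with $r\le M^{1/T}(\kappa|\det A|)^{1/n}$.

(iii) If $\kappa\det A=0$, some law (2) gives finite-time consensus.

**Proof:** Statements (i)–(iii) imply the rest. We prove the lower bound, reduce to $\gcd S=1$, and then construct the gains.

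*Step 1: Lower bound.* This extends the determinant argument of [2]. We may assume $\kappa\det A\ne0$. With the real numbers $g_t=F(t)A^{-1}B$,

$$\det\big(A-\lambda BF(t)\big)=(1-g_t\lambda)\det A .$$

Lemma 1(i), the inequality $\|\Phi\|^n\ge|\det\Phi|$, and Lemma 2(ii) give (i).

*Step 2: Reduction to $\gcd S=1$.* Let $d=\gcd S$, and hold each coupling gain for $d$ steps. Each of the $d$ subsequences $(y_{dt+j})_t$ of (10) then obeys the same recurrence of order $n/d$, with coefficients $\tilde p_s=p_{ds}$. Its index set $S/d$ has greatest common divisor one, and $\tilde p_0=p_0$.

The original transition matrix is similar to a direct sum of $d$ copies of the reduced one. So a reduced convergence factor $\tilde r$ gives $r=\tilde r^{1/d}$, and a zero transition matrix stays zero. Thus we may assume $d=1$ whenever $K=K_0$.

*Step 3: Proof of (ii).* Take $g_0,\dots,g_{k-1}$ from Lemma 2(iii), and let $v$ be the word with entries $c_t=-p_0g_t$. By (11),

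$$|\det\Phi_\lambda(v)|\le M_1(\kappa|p_0|)^k\qquad\text{for all }\lambda\in\Lambda .$$

Apply Lemma 3(a) to $W_\lambda=\Phi_\lambda(v)$, obtaining a word $w$. Repeat $vw$ periodically, and let $T\in[k,k+\ell]$ be its length. All eigenvalues of $\Phi_\lambda(vw)$ have the same modulus. Since $w$ has bounded length and bounded entries,

$$\rho\big(\Phi_\lambda(vw)\big)^n=|\det\Phi_\lambda(vw)|\le M_2(\kappa|p_0|)^T,$$

with $M_2$ independent of $k$. Now use $|p_0|=|\det A|$ and Lemma 1(ii).

*Step 4: Proof of (iii).* By Lemma 1(iii), it suffices to annihilate each mode separately. If $\kappa=0$, the spectrum is real and the known construction applies [8], [9]. Choose $K$ with $A-BK$ nilpotent, and hold $c=1/\lambda$ for $n$ steps.

If $\det A=0$, take $K=K_0$, so that $p_0=0$ in (10). Suppose first that $\lambda$ satisfies Lemma 3(b). Let $W_\lambda$ be the singular matrix produced by one step with $c=0$. Then $(\Phi_\lambda(w)W_\lambda)^n$ is a singular multiple of $I$, so it is zero.

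Otherwise, $\lambda^{n-s}$ is real for every $s\in S$. Since $\gcd S=1$, there are integers $j$ and $j_s$ with $jn+\sum_{s\in S}j_s(n-s)=1$. Put $\omega=\lambda^j$. The numbers $\omega^{s-n}$, $s\in S$, and $\lambda\omega^{-n}=\prod_s\lambda^{j_s(n-s)}$ are real and nonzero. The substitution $y_t=\omega^t\tilde y_t$ turns (10) into

$$\sum_{s\in S}p_s\omega^{s-n}\tilde y_{t+s}+c_t(\lambda\omega^{-n})\tilde y_t=0 .$$

This is a real recurrence with the same set $S$, so the previous case gives a word that annihilates all its solutions. The same word annihilates the solutions of (10). ∎

By (i), if $\kappa|\det A|\ge1$, no law (3) gives even asymptotic consensus from all initial states.

The model-free design will also need uncontrollable pairs.

**Corollary 1.** Let the graph contain a spanning tree, and let $(A,B)$ be arbitrary. Let $(A_c,B_c)$ be its controllable part, of dimension $n_c$, and let $A_u$ be its uncontrollable block. Then

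$$r^\star(A,B)=\begin{cases}\max\{\rho(A_u),\ (\kappa|\det A_c|)^{1/n_c}\},&\operatorname{rank}B=1,\\ \rho(A_u),&\text{otherwise},\end{cases}\tag{15}$$

where $\rho(A_u)=0$ if that block is absent. Every $\mu$ with $\mu r^\star(A,B)<1$ is achieved by a law (2).

**Proof:** In Kalman coordinates, the transition matrix of the disagreement is block triangular for every law (3). Its diagonal blocks are the corresponding matrix for $(A_c,B_c)$ and $I\otimes A_u^k$. This and Theorem 3(i) give the lower bound. For the upper bound, delete redundant inputs, apply Theorem 2 or 3 to the controllable part, and use Lemma 1(ii). ∎

The next theorem limits what constant gains can do. Part (ii) is the determinant bound of [2]. Parts (ii) and (iii) also cover the convex–concave design of [1, Theorem 5].

**Theorem 4.** Let Assumption 1 hold.

(i) If (5) is feasible for some $Q\succ0$ and $\gamma>0$, then $\mu\delta\rho(A)\le1$.

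(ii) If $m=1$, every constant gain has $r\ge(\delta|\det A|)^{1/n}$.

(iii) For any $m$, every constant gain has $r\ge\sigma|\operatorname{tr}A|/n$.

**Proof:** For (i), we may assume $b=\mu\rho(A)>1$. Let $v$ be an eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$. By (4), $P\succeq Q$ and (5),

$$v^*\Xi v=v^*Qv+(b^2-1)v^*Pv\ge b^2v^*Qv\ge b^2\beta^2v^*\Xi v .$$

The left side is positive, so $b\beta\le1$. Also $\beta\ge\delta$ by (5).

Part (ii) follows from the determinant identity in Step 1 of Theorem 3. For (iii), use

$$n\rho(A-\lambda BF)\ge|\operatorname{tr}A-\lambda\operatorname{tr}BF|\ge|\operatorname{tr}A|\operatorname{Im}\lambda/|\lambda| .\qquad∎$$

**Remark 1.** The matrix coupling gain in Theorem 2 cannot in general be replaced by a scalar. Let $A$ be invertible, and let $\Lambda_+$ contain more than $m/2$ distinct arguments. For any $K$, the real polynomial $\det(A-sBK)$ has degree at most $m$, so it has no zero on some line $\mathbb R\lambda$ with $\lambda\in\Lambda_+$. It is bounded away from zero on that line, which forces $r>0$.

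**Remark 2.** As in [1], the design uses the Laplacian spectrum. In addition, the agents need a common clock and the same gain sequence. Scalar coupling gains may be negative. The results concern the asymptotic rate and give no explicit bound on overshoot or control energy.

## V. The Proposed Model-Free Consensus Algorithm

Suppose now that $(A,B)$ is unknown, and that one agent records a noise-free trajectory. Define

$$X_0=[x(0),\dots,x(l-1)],\qquad U_0=[u(0),\dots,u(l-1)],$$

$$X_D=[x(1),\dots,x(l)],\qquad D=\begin{bmatrix}X_0\\U_0\end{bmatrix},\qquad [\hat A\ \ \hat B]=X_DD^\dagger .$$

A pair $(A,B)$ is *consistent* if $X_D=[A\ \ B]D$. The following definition and the perturbation argument in the next proof follow the approach of [13].

**Definition 1.** The data are *informative for the rate* $\mu$ if one periodic law (3) achieves that rate for every consistent pair.

**Theorem 5.** Let the graph contain a spanning tree, and let the data be noise-free. Suppose that

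$$\operatorname{rank}D=n+\operatorname{rank}U_0\qquad\text{and}\qquad \mu\,r^\star(\hat A,\hat B)<1,\tag{16}$$

with $r^\star$ given by (15). Then the data are informative for the rate $\mu$, and the law can be taken of the form (2). If $\mathcal L$ has a nonreal eigenvalue, (16) is also necessary for informativity.

**Proof:** For sufficiency we use only the input directions seen in the experiment. For necessity we construct an unbounded family of consistent pairs.

*Step 1: Sufficiency.* The rank condition says that $\operatorname{im}D=\mathbb R^n\times\operatorname{im}U_0$. Hence $DD^\dagger=\operatorname{diag}(I_n,\Pi_0)$, where $\Pi_0=U_0U_0^\dagger$. Every consistent pair satisfies

$$[\hat A\ \ \hat B]=[A\ \ B]DD^\dagger=[A\ \ B\Pi_0].$$

By Corollary 1, some $K$ and periodic $C(k)$ achieve the rate $\mu$ for $(\hat A,\hat B)$. With the coupling gain $\Pi_0C(k)$, every consistent pair has this same closed loop.

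*Step 2: Necessity.* The pair $(\hat A,\hat B)$ is consistent, so the second condition in (16) is necessary.

Suppose that the rank condition fails. Then some nonzero $(\eta,\zeta)\in\mathbb R^n\times\operatorname{im}U_0$ is orthogonal to $\operatorname{im}D$. Here $\eta\ne0$, since otherwise $\zeta$ would be both in $\operatorname{im}U_0$ and orthogonal to it. For every real $\tau$, the pair

$$\big(\hat A+\tau\eta\eta^\top,\ \hat B+\tau\eta\zeta^\top\big)$$

is consistent. Fix a law (3) of period $T$ and a nonreal $\lambda\in\Lambda$. The modal matrices of this pair are

$$\hat A-\lambda\hat BF(t)+\tau\eta\big(\eta^\top-\lambda\zeta^\top F(t)\big).$$

Thus $\operatorname{tr}\Phi_\lambda(T)$ is a polynomial in $\tau$ whose coefficient of $\tau^T$ is

$$\prod_{t=0}^{T-1}\big(\|\eta\|^2-\lambda\,\zeta^\top F(t)\eta\big).$$

No factor vanishes, because $\eta\ne0$, $\zeta^\top F(t)\eta$ is real, and $\lambda$ is not. The trace is therefore unbounded in $\tau$. By Lemma 1(ii), the law fails for some consistent pair. ∎

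Under Assumption 1, the PE condition of [1] gives $D$ full row rank [12]. Then (16) always holds for $m\ge2$. For $m=1$, put $D_+=\begin{bmatrix}X_D\\U_0\end{bmatrix}=\begin{bmatrix}A&B\\0&1\end{bmatrix}D$. Condition (16) becomes

$$\mu^{2n}\kappa^2\det(D_+D_+^\top)<\det(DD^\top).$$

Full-rank data determine the model, here as in [1]. Condition (16) determines $A$, but it allows $B$ to remain unknown on unexcited input directions.

**Algorithm 1: Data-driven consensus with periodic coupling**

*Require:* the data, the Laplacian spectrum, and the rate $\mu$.

1. Check (16). If it fails, stop.
2. Extract the controllable part of $(\hat A,\hat B)$ and delete redundant inputs. If no input remains, return the zero gain.
3. If at least two inputs remain, construct $K$ and $C(k)$ as in the proof of Theorem 2.
4. If one input remains, take $K$ as in the proof of Theorem 3. Enumerate rational words until one, of length $T$, satisfies $\max_{\lambda\in\Lambda}\rho(\Phi_\lambda(T))<\mu^{-T}$.
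5. Return $K$ and $\Pi_0C(k)$, in the original coordinates, to all agents.

Step 3 needs only linear equations and generic choices. Step 4 terminates because Theorem 3 provides a real solution and the inequality is strict. No complexity bound is claimed for that search.

## VI. Numerical Results

The examples are evaluated in closed form. The first two use the graph of [1, Example 3], whose nonzero eigenvalues are $3$, $6$ and $2\pm\mathrm i$. For this graph $\kappa=\sigma=1/\sqrt5$, and $\delta=17/31$ is attained at $c=8/31$.

### Example 1: Two Inputs

Let $A=K=aI_2$ and $B=I_2$, and apply the coupling gains

$$\tfrac13I_2,\qquad \tfrac16I_2,\qquad C_1=\tfrac15\begin{bmatrix}2&1\\-1&2\end{bmatrix},\qquad C_1^\top .$$

Then $\Phi_\lambda(4)=\frac{a^4}{5}(1-\lambda/3)(1-\lambda/6)(\lambda^2-4\lambda+5)I_2$, which vanishes at all four eigenvalues. Since $\mathcal L$ is diagonalizable, consensus is exact after four steps for every $a$. By Theorem 4(iii), no constant gain gives consensus when $|a|\ge\sqrt5$.

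The agents in Examples 1 and 2 of [1] are also controllable with two independent inputs. They were designed there for the rates $1.2$ and $1.1$. Theorem 2 gives finite-time consensus for both.

### Example 2: Feasibility Analysis

The single-input agent of [1, Example 3] has characteristic polynomial $z^3-1.1z^2-0.2z+0.2$. Hence $|\det A|=0.2$. The polynomial is negative at $1.11$, so $\rho(A)>1.11$. Theorems 3 and 4 give the following limits.

| Design | Condition on the rate |
|---|---|
| Condition (5), any $Q\succ0$ and $\gamma>0$ | $\mu<1.65$ is necessary |
| Any constant gain | $\mu<2.09$ is necessary |
| $K_0$ with a periodic scalar coupling gain | $\mu<\sqrt5\approx2.236$ is necessary and sufficient |

For an explicit schedule on the same graph, take $A=2$ and $B=K=1$. Constant gains fail because $2\delta>1$. The periodic word $(\frac13,\frac23,\frac45,\frac45,\frac45)$ annihilates both real modes, and

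$$|\Phi_{2+\mathrm i}(5)|^2=\tfrac{17}{9}\cdot\tfrac89\cdot\big(\tfrac45\big)^3<0.86 .$$

It therefore gives consensus.

### Example 3: An Unbounded Gap

On the directed cycle with three nodes and unit weights, $\kappa=\sigma=\delta=1/2$. Let $A=\operatorname{diag}(h,1/h)$ with $h>1$, and let $B=[1\ \ 1]^\top$. Every constant gain has $r\ge(h+1/h)/4$, which grows without bound in $h$. Theorem 3 gives $r^\star=1/\sqrt2$ for every $h$.

## VII. Conclusion

For controllable agents on a known directed graph with a spanning tree, this paper replaces the sufficient rate condition of [1] by a necessary and sufficient one, at the price of a periodic coupling gain. Two independent inputs and a matrix coupling gain give finite-time consensus. With one input, the infimal convergence factor over common memoryless linear gains is $(\kappa|\det A|)^{1/n}$, and a constant feedback gain with periodic scalar coupling approaches it. The same rates are available from noise-free data of full rank, and a weaker data condition is exact for periodic laws on graphs with a nonreal eigenvalue. The best constant gain, efficient computation of single-input schedules, and the effect of noise and input limits are not settled here.
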